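# The Affine Curvature Flow Gives the Capture Time of a Differential Drive Robot in Large Convex Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a Differential Drive Robot (DDR) that pursues an omnidirectional evader in a planar convex environment. The players are unit disks with equal maximum speed, and they move in turns of unit length. We determine the optimal worst-case capture time to leading order when a fixed convex shape $Q$ is enlarged by a factor $N\to\infty$. It equals $(1+o(1))N^{4/3}\mathcal E(Q)/\alpha^*$, where $\mathcal E(Q)$ is the extinction time of $Q$ under the affine curvature flow. The constant $\alpha^*$ does not depend on $Q$. We characterize it by a variational formula and prove that $2.28<\alpha^*<11$.

**Index Terms**—Pursuit-evasion, nonholonomic motion planning, affine curvature flow.

## I. INTRODUCTION

We ask how long a wheeled robot needs to catch an evader that is as fast as it is. In the classical lion-and-man game both players change direction freely, and a lion with a fixed capture radius wins in a disk of radius $r$ in time $O(r\log r)$ [3]. Ruiz and Isler [1] replaced the lion by a Differential Drive Robot (DDR), which must give up speed in order to turn. They proved that the DDR still wins in every convex environment $Q$, in $O(\mathrm{diam}(Q)^2)$ steps. Pointing to the lion's bound, they asked whether this time can be improved.

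In this paper, we find the limit of all such improvements. Let $T(Q)$ be the optimal worst-case capture time. Let $\mathcal E(Q)$ be the time at which $Q$ vanishes when its boundary moves inward with speed $\kappa^{1/3}$, where $\kappa$ is the curvature. We prove that for every fixed convex $Q$,
$$
\lim_{N\to\infty}\frac{T(NQ)}{N^{4/3}}=\frac{\mathcal E(Q)}{\alpha^*},
$$
with a universal constant $\alpha^*$. Thus the DDR is polynomially slower than the lion.

The formula also reveals a symmetry that the rules of the game lack: the leading term is unchanged by area-preserving affine maps. For example, any two triangles of equal area have asymptotically equal capture times. Among shapes of a given area, ellipses are the easiest for the DDR.

The cube root has an informal explanation. Suppose that the DDR guards a convex curve and the evader runs at distance $h$ outside it. The inner track saves the DDR a distance $\kappa h$ per step, which lets it steer outward by an angle of order $\sqrt{\kappa h}$. Its capture radius allows a further angle of order $1/h$. Unlike the lion, the DDR cannot stop $h$ from growing, because the evader can make it spend time turning. The evader therefore keeps returning to $h\approx\kappa^{-1/3}$, where both angles have order $\kappa^{1/3}$. Our task is to make the two players' strategies meet at the same constant.

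### A. Related Work

The closest work is [1]. We use its model, its zig-zag motion and its idea of guarding a line. To our knowledge, its quadratic bound is the best published one, and no published lower bound separates the DDR from the lion. Time-optimal play for a faster DDR in the unbounded plane is described in [6]. Capture times of omnidirectional lions are studied in [3], [4], [5]. Evasion by straight runs along a slowly growing spiral goes back to Besicovitch [2].

Kohn and Serfaty [7] obtained motion by curvature as the limit of a deterministic game, and Rudd [8] treated other planar curvature flows. We borrow the idea of building strategies from the arrival time of a smooth flow. The affine flow also describes the convex peeling of random points [9], and [10] gives evidence that it describes grid peeling. As in [9], our local analysis takes place near a parabola.

## II. PROBLEM FORMULATION

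Following [1], we work in the configuration space. The DDR and the evader are points $p,e$ of a compact convex set $Q\subset\mathbb R^2$ with nonempty interior. The evader is captured if $|e-p|\le2$ at some instant. The DDR obeys
$$
\dot p=v(\cos\theta_p,\sin\theta_p),\qquad \dot\theta_p=\omega,\qquad |v|+|\omega|\le1 .
$$
Since $v$ may be negative, only the line of its heading matters.

A *round* has two turns. First the evader follows a path of length at most one. Then the DDR moves for one unit of time. Both players stay in $Q$ and have complete information. We let $T(Q)$ be the least number of rounds in which the DDR can force capture from every initial configuration.

Unless stated otherwise, quantities are measured between rounds. The symbol $\Delta$ denotes their change over the rounds under discussion.

## III. PRELIMINARIES

This section collects the motions used by the players and defines the two quantities in our formula.

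### A. Basic motions

*Zig-zag* [1]. The DDR rotates by $\varphi$, drives a distance $\varphi$, rotates back and drives back. This shifts it sideways by $\varphi\sin\varphi$ in time at most $4\varphi$. Hence any translation of small length $\delta$ takes time $O(\sqrt\delta)$.

*Tracking.* Let $\Lambda$ be a line through $p$, and let $x\in\Lambda$. The *lag* is $|p-x|$ plus the angle, in $[0,\pi/2]$, between the heading and $\Lambda$. The DDR tracks $x$ by rotating onto $\Lambda$ and then driving toward $x$. One turn reduces the lag by one, or to zero. So if $x$ is the evader's projection on $\Lambda$, the lag does not grow from round to round.

*Climbing.* Regard $\Lambda$ as horizontal, and let $\varphi$ be small. The DDR points its heading toward the evader's abscissa, tilted upward by $\varphi$. It drives until the two abscissas agree or the turn ends. If a fifth of the turn is left, it zig-zags upward by $\varphi$. When the initial angle with $\Lambda$ is at most $\pi/2-1$, this gains a height of at least $\varphi/6$. The final horizontal distance is within $O(\varphi)$ of the one left by tracking.

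**Lemma 1.** *Suppose that $e\notin\Lambda$ and the lag to the projection of $e$ is at most $2$. If the evader moves onto or across $\Lambda$, the DDR can capture it in the same round.*

*Proof.* Let $e'$ be the new position. The segment $ee'$ meets $\Lambda$ at a point $x\in Q$. Put $s=|e-x|$. The lag to $x$ is at most $2+s$, so tracking brings the DDR within $1+s$ of $x$. Finally, $|x-e'|\le1-s$. ∎

The evader's *lead* along a unit vector $f$ is $\langle e-p,f\rangle$. While the evader runs along $f$ at full speed, the lead never falls below its initial value.

**Lemma 2.** *Let the players be at distance $d$ in the plane, and let $0<\gamma\le0.4$ and $n\ge1$. The evader can keep the distance at least $d\cos\gamma$ for $n$ rounds and finish at distance at least*
$$d\cos\gamma+\gamma-\frac1{1.96(n-\gamma)}.$$

*Proof.* Two unit vectors make an angle $\gamma$ with $e-p$. One of them, $f$, makes an angle of at least $\gamma$ with the heading line. The evader runs along $f$, with initial lead $d\cos\gamma$.

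If the DDR rotates by a total of at least $\gamma$, the lead grows by at least $\gamma$. Otherwise write its total rotation as $\gamma-\psi$. It advances at most $(n-\gamma+\psi)\cos\psi$ along $f$, so the lead grows by at least $\gamma-\psi+0.49(n-\gamma)\psi^2$. Minimizing over $\psi$ gives the claim. ∎

Repeating this with $\gamma$ small and $n$ large, an evader at distance at least $d_0>2$ safely reaches any prescribed distance in a bounded number of rounds.

### B. The affine curvature flow

Call a convex body *regular* if its boundary is smooth and positively curved. Under the affine curvature flow, the boundary moves inward with normal speed $\kappa^{1/3}$.

We use the following facts [11], [12]. A regular body $K$ evolves smoothly through regular bodies and shrinks to a point at a finite time $\mathcal E(K)$. The flow preserves inclusion. An affine map with determinant $D$ multiplies $\mathcal E$ by $|D|^{2/3}$.

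For a general convex $Q$, we define $\mathcal E(Q)$ as the supremum of $\mathcal E(K)$ over regular $K\subset\operatorname{int}Q$. A disk of radius $r$ has $\mathcal E=\frac34r^{4/3}$.

### C. The escort game

The cost of turning enters through an auxiliary game, played in the whole plane without capture. Write $\xi=x_e-x_p$ and $h=y_e-y_p$. Let $\theta\in[0,\pi/2]$ be the angle between the heading and the $x$-axis.

**Definition 1 (Escort rate).** A number $\nu\ge0$ is *$\tau$-feasible* if, from some initial configuration, the DDR has a strategy that keeps $|\xi|\le\tau$ and keeps $y_p-\nu h$ above a fixed constant in every play. Let $\nu^*(\tau)$ be the supremum of the $\tau$-feasible numbers. For $\tau<0$, put $\nu^*(\tau)=0$.

Thus $\nu^*$ is the ground that the DDR gains for each unit of separation that it concedes. It is nondecreasing in $\tau$. Tracking shows that $0$ is feasible for every $\tau\ge0$.

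**Lemma 3.**

*(a) $\nu^*(\tau)$ is finite, and $\nu^*(2)<54.6$.*

*(b) A strategy as in Definition 1 keeps $|\xi|+\theta\le\tau$, and it has a play in which $\theta\to0$.*

*Proof.* (a) Let $\nu$ be $\tau$-feasible. Choose $d,\gamma,n$ with $d\cos\gamma>\sqrt{\tau^2+1}$ such that Lemma 2 increases the distance $d$ by some $c>0$.

The evader imagines a vertical translate of itself that is higher than $p$ and at distance $d$ from $p$. It makes the moves that Lemma 2 prescribes for this copy. The copy's height relative to $p$ exceeds one in absolute value and changes by at most two per round, so it stays positive. After $n$ rounds the evader lowers the copy, by at least $c$, to restore the distance $d$. It then repeats.

After $jn$ rounds, $h\ge jc-O(1)$ and $y_p\le jn+O(1)$. Hence $\nu\le n/c$. For $\tau=2$, take $d=2.5$, $\gamma=0.4$, $n=6$ and $c=0.11$.

(b) From any position of a play, let the evader run away horizontally forever. Then $|\xi|$ grows by at least $\int\max(|\omega|,1-\cos\theta)\,dt$. This integral must be finite, so $\theta\to0$. The integral is then at least the starting value of $\theta$. ∎

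We next turn Definition 1 into bounded *episodes*, one for each player.

**Lemma 4.** *Let $\tau\ge0$ and $\nu>\nu^*(\tau)$. There is $L$ such that, from any configuration, the evader can force within $L$ rounds either $|\xi|>\tau$, or*
$$\Delta h>0\quad\text{and}\quad\Delta y_e\le(1+\nu)\Delta h-1 .$$

*Proof.* Use the state $(\xi,\theta_p,c)$, where $c=\Delta(y_p-\nu h)$. Let $W_0=\{|\xi|\le\tau,\ c\ge-1\}$. Let $W_{j+1}$ consist of the states in $W_0$ from which every evader move has a reply leading to $W_j$.

The displacements available to the DDR in one turn, expressed in its own frame, form a compact set. Hence the decreasing sets $W_j$ are closed, and from a state in $\bigcap W_j$ the DDR can stay in $\bigcap W_j$ forever. Since $\nu$ is not feasible, this intersection is empty. By compactness, some $W_L$ contains no state with $c=0$. So the evader can force an exit from $W_0$ within $L$ rounds.

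The evader simulates that strategy, but replaces each vertical displacement by its absolute value. This preserves $\xi$, does not increase $c$, and makes $\Delta y_e\ge0$. Since $c=\Delta y_e-(1+\nu)\Delta h$, the claim follows. ∎

**Lemma 5.** *Let $\tau\ge0$ and $0<\eta<1$, and let $\bar\nu=0$ or $0<\bar\nu<\nu^*(\tau)$. There is $\ell_0\in[-\tau,\tau]$ such that for every $M$ there is $L$ with the following property. Starting with $\theta=0$ and $|\xi-\ell_0|\le\eta/4$, the DDR can play $L$ rounds and finish with*
$$|\xi|+\theta\le\tau+\eta,\qquad \Delta y_p-\nu\Delta h\ge M\quad\text{for all }\nu\in[0,\bar\nu].$$

*Proof.* Suppose that $\bar\nu>0$, and take a strategy for a $\tau$-feasible $\nu_1>\bar\nu$. By Lemma 3(b), we may assume that its initial angle is at most $\eta/4$. Let $\ell_0$ be its initial value of $\xi$.

We run this strategy against an imaginary evader that starts with $\xi=\ell_0$. Put $\delta=\eta/(4L)$. When the real evader moves by $(X,Y)$, the imaginary one moves by
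$$\Big((1-\delta)X,\ \sqrt{1-(1-\delta)^2X^2}\Big).$$
Their abscissas differ by at most $\eta/2$. The imaginary evader rises by a total of $\tilde y\ge\max(\Delta y_e,L\sqrt\delta)$.

The DDR first rotates to the required initial heading, and then executes the prescribed controls with a delay of at most $\eta/4$. Lemma 3(b) gives the first inequality. Moreover $\Delta y_p\ge\nu_1\tilde y/(1+\nu_1)-O(1)$, so
$$\Delta y_p-\nu\Delta h\ge\frac{\nu_1-\bar\nu}{1+\nu_1}\,\tilde y-O(1).$$
The right side tends to infinity with $L$.

If $\bar\nu=0$, take $\ell_0=0$ and climb in every turn with $\varphi=L^{-2/3}$. This gains a height of at least $L^{1/3}/6$. The tilt has to be set only in the first round, or when the evader has just passed over the DDR's abscissa. Such a round ends with $|\xi|\le\eta/4+O(\varphi)$. Any other round increases $|\xi|$ by at most $\varphi^2$. Since $L\varphi^2\to0$, a large $L$ works. ∎

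### D. The speed constant

Put $\Gamma(z,\nu)=\sqrt{2z(1+2\nu)}$.

**Definition 2 (Speed constant).**
$$
\alpha^*=\sup_b\ \inf_{z\ge0}\Big[-b'(z)+\Gamma\big(z,\nu^*(b(z))\big)\Big],\tag{1}
$$
where $b$ ranges over the nonincreasing $C^1$ functions from $[0,\infty)$ to $(0,2)$.

In both strategies, $z$ will be a rescaled distance from the guarded curve to the evader. The value $b(z)$ will be the tangential offset that the DDR tolerates at that distance.

For constant $\nu$, we have $\int_0^\infty(\alpha-\Gamma(z,\nu))_+\,dz=\alpha^3/(6(1+2\nu))$. The total decrease of $b$ can be any number below $2$. Therefore
$$2.28<12^{1/3}\le\alpha^*\le\big(12(1+2\nu^*(2))\big)^{1/3}<11 .$$

**Lemma 6.** *Fix $\alpha>0$. The following hold for all sufficiently small $\eta>0$.*

*(a) If $\alpha<\alpha^*$, there are smooth functions $b,\nu$ on $[0,\infty)$ such that $b$ is nonincreasing and eventually constant, $\nu$ has compact support in $(0,\infty)$, and*
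$$b(0)=2-4\eta,\quad b\ge5\eta,\quad 0\le\nu\le(\nu^*(b-5\eta)-\eta)_+,\quad -b'+\Gamma(z,\nu)\ge\alpha .$$

*(b) If $\alpha>\alpha^*$, there are nonincreasing $C^1$ functions $b,\nu$ on an interval $[0,z^*]$ with*
$$b(0)=2+2\eta,\quad b(z^*)=-2\eta,\quad \nu\ge\nu^*(b+3\eta)+\eta,\quad -b'+\Gamma(z,\nu)=\alpha .$$

*Proof.* (a) Take $b_0$ whose infimum in (1) exceeds $\alpha$. The last inequality is automatic outside $I=[0,\alpha^2/2]$. Choose a smooth, nonincreasing, eventually constant $b\ge6\eta$ with $b_0+6\eta\le b\le b_0+7\eta$ and $b'\le b_0'+\eta$ on $I$.

Let $g=(\nu^*-\eta)_+$. Mollification gives a smooth $\tilde g$ with $g(\tau)\le\tilde g(\tau)\le g(\tau+\eta)$. Let $\nu$ be $\tilde g(b-6\eta)$ times a cutoff that equals one on $[\eta,\alpha^2/2]$. These changes lower the bracket in (1) by $O(\sqrt\eta)$ on $I$. Finally, raise $b$ by a constant so that $b(0)=2-4\eta$.

(b) Choose a smooth nondecreasing $g$ with $\nu^*(\tau+3\eta)\le g(\tau)-\eta\le\nu^*(\tau+4\eta)$. Solve
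$$b'=\Gamma(z,g(b))-\alpha,\qquad b(0)=2+2\eta,$$
until $b=-2\eta$ or $b'=0$. One of these happens at some $z^*\le\alpha^2/2$. In the first case, take $\nu=g(b)$.

In the second case, extend $b$ by a constant. Since $b'\le-\alpha/2$ on an initial interval independent of $\eta$, there is $s=O(\eta)$ with $b(s)=2-5\eta$. The function $b(z+s)+4\eta$ is admissible in (1), and its infimum is at least $\alpha-O(\sqrt\eta)$. For small $\eta$, this contradicts $\alpha>\alpha^*$. ∎

## IV. THE EVASION STRATEGY

The evader plays in stages. Lemma 7 limits how far it is pushed across a family of parabolas in one stage. In Theorem 1 we fit these parabolas to the curves of the flow.

### A. One stage

**Lemma 7.** *For every $\alpha>\alpha^*$ there are $\eta,B>0$ with the following property. Fix $H>0$, and let $\rho>0$ be sufficiently small. Suppose that the evader is at the origin of the plane, at distance at least $2+\eta/2$ from the DDR. Then it can survive $\lfloor H/\rho^2\rfloor$ rounds and finish at distance at least $2+\eta/2$, with*
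$$J:=\rho\big(y_e+\tfrac12\rho^3x_e^2\big)\le\alpha H+B .$$

*Proof.* Take $\eta,b,\nu,z^*$ from Lemma 6(b). Constants in $O(\cdot)$ may depend on $H$ but not on $\rho$. Put
$$h=y_e-y_p,\quad z=\rho h,\quad \ell=x_e-x_p-\rho^3x_eh,\quad P(z)=\int_0^{\min(z,z^*)}(1+\nu).$$
Throughout the stage, $\rho^3x_e=O(\rho)$. Let $L$ work in Lemma 4 for all pairs $(\tau,\nu^*(\tau)+\eta)$ with $\tau\in\eta\mathbb Z\cap[0,3]$.

The evader first uses Lemma 2 to reach distance $2L+10$, in $O(1)$ rounds. It then uses four kinds of action.

*1) Dash.* Except inside an episode, the evader tests before every round whether $h\le-3$ or $|\ell|\ge2+\eta+Hz$. If so, it runs straight for the rest of the stage.

In the first case it runs downward. In the second case suppose, by reflection, that $\ell>0$. It runs in the direction of $(1,-\rho^3x_e-H\rho)$, along which its lead is $(1-O(\rho^2))(\ell-Hz)\ge2+\eta/2$. After a horizontal displacement $t\le H/\rho^2$, the change in $J$ is $-H\rho^2t+\rho^4t^2/2\le0$. So a dash is safe and does not increase $J$.

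From now on we assume that the test fails. This has two consequences. First, $h\ge2L+3$ after the opening rounds. Second, since $b(0)=2+2\eta$, there is $z_1>0$ independent of $\rho$ such that
$$0\le z\le z^*\ \text{ and }\ |\ell|\ge b(z)\quad\Longrightarrow\quad z>z_1.\tag{2}$$
When no episode or run is in progress, the evader chooses among the next three actions.

*2) Wait.* If $z\ge z^*$, the evader stands still. Then $J-P$ is constant, except in a round that takes $z$ below $z^*$. Such a round changes $J-P$ by $O(\rho)$. Since $b(z^*)=-2\eta$, it is followed by a run or a dash.

*3) Episode.* If $z<z^*$ and $|\ell|<b(z)+\eta$, choose $\tau\in\eta\mathbb Z$ between $b(z)+2\eta$ and $b(z)+3\eta$. The evader applies Lemma 4, with its abscissa shifted by the current value of $\rho^3x_eh$. This value changes by $O(\rho)$ during the episode. Also $b(z)>-\eta$ at the start, so $z$ stays below $z^*$.

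In the first outcome of Lemma 4, the episode ends with $|\ell|\ge b(z)+\eta$. It changes $J-P$ by $O(\rho)$ and is followed by a run or a dash. In the second outcome, $h$ increases and
$$\Delta J\le\rho\big((1+\nu(z))\Delta h-1\big)+O(\rho^2)\le\Delta P .$$

*4) Run.* If $z<z^*$ and $|\ell|\ge b(z)+\eta$, a run begins. By reflection, assume that $\ell\ge b(z)+\eta$. Let $m$ be the least value of $z$ so far in the run. Define
$$q(m)=\sqrt{\frac{1+2\nu(m)}{2m}},$$
a decreasing function that is Lipschitz away from zero. With $q=q(m)$, put
$$P_m(z,\ell)=P(m)+q\big(\ell-b(m)\big)+\big(\alpha q+\tfrac12\big)(z-m)-\tfrac12q^2(z^2-m^2).$$
In each round the evader moves to the right by $(\cos\psi,\sin\psi)$, where
$$\sin\psi=\rho\lambda-\rho^3x_e,\qquad\lambda=\alpha-qz-\frac1{2q}.$$
After the round it updates $m$. The run ends when $P_m(z,\ell)\le P(z)$.

If $m$ drops and the run continues, then $\ell>b(m)$. So (2) keeps $m>z_1$. Since $|\ell|<3+Hz$ and $P_m>0$, the variables $z,\ell,\lambda$ stay bounded.

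Consider one round with $m$ fixed. The DDR's vertical displacement is $\sin\psi-\Delta h$, so its horizontal displacement is at most $1-\frac12(\sin\psi-\Delta h)^2$. It follows that
$$\Delta\ell\ge\tfrac12(\Delta h)^2-\rho\lambda\Delta h-\rho^2z-O(\rho^3).$$
Using $\partial_zP_m=q\lambda+1$, we obtain
$$\Delta P_m\ge\tfrac q2(1-q\rho^2)(\Delta h)^2+\rho\Delta h-q\rho^2z-O(\rho^3).\tag{3}$$
Minimizing over $\Delta h$ gives $\Delta P_m\ge\rho^2(\lambda-\alpha)-O(\rho^3)$. On the other hand, $\Delta J=\rho^2\lambda+O(\rho^4)$.

Now suppose that the round ends with $z<m$. The equation for $b$ gives
$$\frac{d}{dz}\big[P_m(z,b(z))-P(z)\big]=-z\big(q(m)-q(z)\big)^2 .$$
The bracket vanishes at $z=m$, and $m-z=O(\rho)$. Hence
$$P_m(z,\ell)=P(z)+q(m)\big(\ell-b(z)\big)+O(\rho^3).$$
Since $q(z)\ge q(m)$, updating $m$ lowers $V=\max(P,P_m)$ by at most $O(\rho^3)$. Thus each round of a run raises $J-V$ by at most $\alpha\rho^2+O(\rho^3)$.

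At the start of a run, $V-P\ge q\eta$. By (3), this difference changes in a round by at least
$$\tfrac q4(\Delta h)^2-O(\rho)|\Delta h|-O(\rho^2)\ge-O(\rho^2).$$
So a completed run lasts $\Omega(\rho^{-2})$ rounds, and the stage contains $O(1)$ runs.

*Conclusion.* Waits and runs take place at $h=\Omega(1/\rho)$. Every episode starts with $h\ge2L+3$ and therefore keeps $h\ge3$. This proves the claims about distance.

Put $V=P$ outside runs. Only $O(1)$ events cost $O(\rho)$, so after $n$ rounds without a dash we have $J-V\le\alpha\rho^2n+O(\rho)$. Outside runs, this gives
$$J\le\alpha\rho^2n+P(z^*)+O(\rho).$$
The bound persists during a run because $\lambda<\alpha$, and during a dash. Take $B=P(z^*)+1$. ∎

### B. Joining the stages

**Theorem 1.** *Fix $Q$. For every initial pose of the DDR in $NQ$, the evader has a starting point from which it survives $(1-o(1))N^{4/3}\mathcal E(Q)/\alpha^*$ rounds, as $N\to\infty$.*

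*Proof.* Fix a regular $K\subset\operatorname{int}Q$, a number $\alpha>\alpha^*$, and $H,\delta>0$. Put $\varepsilon=N^{-1/3}$. For $x\in NK$, let $U(x)$ be $N$ times the time left until extinction when the flow of $K$ passes through $x/N$. Let $w=|\nabla U|$, and let $\rho^3$ be the curvature of the level curve of $U$. The flow equation says that $w\rho=\varepsilon$. Where $U\ge\delta N/2$, we have $\rho=\Theta(\varepsilon)$, and the derivatives of $U$ of order $j$ are $O(N^{1-j})$.

The evader starts within distance $3$ of the extinction point and at distance at least $3$ from the DDR. It plays stages of Lemma 7 until $U(e)\ge(\mathcal E(K)-\delta)N$. A stage moves it by $O(N^{2/3})$, so it stays in $NK$.

If a stage starts with $U(e)<\delta N$, the evader uses arbitrary axes and the parameter $\varepsilon$. Such a stage ends with $U(e)<2\delta N$.

Otherwise, it uses the parameter $\rho(e)$ and takes the $y$-axis along $\nabla U(e)$. Taylor's formula gives
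$$\Delta U=wJ/\rho+O(\varepsilon|y_e|+1)=wJ/\rho+O(|J|+1).$$
Hence $\Delta U\le w(\alpha H+B)/\rho+O(1)$, which is $(\alpha+B/H+o(1))\varepsilon$ per round.

The evader therefore survives at least $(\mathcal E(K)-3\delta)N^{4/3}/(\alpha+B/H+o(1))$ rounds. Let $H\to\infty$, $\delta\to0$, $\alpha\to\alpha^*$ and $\mathcal E(K)\to\mathcal E(Q)$. ∎

## V. THE CAPTURE STRATEGY

The DDR advances through the curves of the flow in reverse order. Its strategy is a sequence of *legs* of three kinds, chosen according to its distance from the evader. Lemma 8 constructs the curves. Lemmas 9–11 show that each kind of leg makes progress at the required rate. Theorem 2 then gives the capture time.

### A. Guarding a family of curves

We modify the flow near $\partial Q$ so that walls and corners do not obstruct the DDR. Let $\mathbb D$ be the unit disk.

**Lemma 8.** *For every $\delta>0$ there are $o\in\operatorname{int}Q$, $r>0$, and a smooth family of regular bodies $K_s$, defined on a neighborhood of $[0,\bar s]$ with $\bar s\le\mathcal E(Q)+\delta$, such that:*

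1. *the outward normal speed of $\partial K_s$ lies in $(0,\kappa^{1/3}]$;*
2. *$K_0\subset o+r\mathbb D$ and $Q+r\mathbb D\subset\operatorname{int}K_{\bar s}$;*
3. *some compact set $Q'$ with $Q'+r\mathbb D\subset\operatorname{int}Q$ meets every inward normal ray of every $\partial K_s$.*

*Proof.* Mollify the support function of $Q$ at a small angular scale $\sigma$, add $\sigma$, and contract by a factor $1-O(\sigma)$ about an interior point. This gives a regular $K\subset\operatorname{int}Q$, within $O(\sigma)$ of $Q$, whose radii of curvature are $O(1/\sigma)$. Let $K(t)$ be its flow and $o$ its extinction point. Choose $r<\sigma$ with $K+2r\mathbb D\subset\operatorname{int}Q$, and put $Q'=K+r\mathbb D$.

Run the flow backward from a body inside $o+r\mathbb D$ to $K$. Continue through the parallel bodies $K+\chi\mathbb D$, increasing $\chi$ at a small constant times $\sigma^{1/3}$, until property 2 holds. The total time is at most $\mathcal E(K)+O(\sigma^{2/3})$.

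All these bodies have the form $K(t)+\chi\mathbb D$. Mollify the corner of the path $(t,\chi)$ over a short interval. An arbitrarily small slowdown then restores property 1. Each body either lies in $Q'$ or is a parallel body of $K$, which gives property 3. ∎

In $NQ$, the DDR first drives to $No$, in $O(N)$ rounds. It then rotates until its heading is perpendicular to $e-p$. This takes $O(1)$ rounds, since an uncaptured evader turns the line of sight by at most $1/2$ per round. Translate the family by at most $r$ so that $\partial K_0$ passes through $o$ with outward normal along $e-p$. All estimates below are uniform in this translation.

Define $U=Ns$ on $N\partial K_s$. As before, put $\varepsilon=N^{-1/3}$ and $w=|\nabla U|$, and let $\rho^3$ be the curvature of the level curve. Let $\mathbf n$ be its outward unit normal, and let $\mathbf t$ be a unit tangent, whose sign we may choose. Then
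$$w=\Theta(1),\qquad\rho=\Theta(\varepsilon),\qquad w\rho\ge\varepsilon,\qquad\partial_{\mathbf t}\mathbf n=\rho^3\mathbf t .$$
The first derivatives of $\mathbf n$, $\log w$ and $\log\rho$ are $O(\varepsilon^3)$, and their second derivatives are $O(\varepsilon^6)$.

We evaluate these quantities at $p$ and call the direction $\mathbf n$ *up*. Put
$$h=\langle e-p,\mathbf n\rangle,\qquad\ell=\langle e-p,\mathbf t\rangle,\qquad z=\rho h,$$
and let $\theta$ be the angle between the heading and the tangent line.

By property 3, if $|\ell|\le10$, then some point $e-s_0\mathbf n$ with $h\le s_0=O(N)$ lies at depth $\Omega(N)$ in $NQ$. Convexity gives a constant $c_0>0$ such that
$$|\ell|\le10,\quad0\le s\le h\quad\Longrightarrow\quad e-s\mathbf n+c_0s\,\mathbb D\subset NQ.\tag{4}$$
This holds for every point $p$ in the domain of $U$.

### B. Making progress

Fix $0<\alpha<\alpha_1<\alpha^*$. Take $\eta<1/20$, $b$ and $\nu$ from Lemma 6(a) for $\alpha_1$. We measure progress by
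$$\Phi=U(p)-\frac w\rho\int_0^z\nu .$$
Thus $0\le U(p)-\Phi=O(1/\varepsilon)$. Put
$$h_0=\frac{\eta}{A\varepsilon},\qquad h_1=\varepsilon^{-11/4}.$$
Here $A$ is so large that $wA\ge20\alpha$, and that $\Phi=U(p)$ and $b(z)\ge2-5\eta$ whenever $0\le h\le7h_0$.

We will choose, in this order, a small $\zeta$, a much smaller $k$, and a large $M$. Constants in $O(\cdot)$ do not depend on these three numbers. The notation $o(1)$ refers to $N\to\infty$ with everything else fixed.

The DDR captures whenever it can do so in its current turn. We analyze a play for as long as this is impossible.

**Definition 3 (Ready).** A configuration is *ready* if $h>0$ and $|\ell|+\theta\le b(z)-\eta/2$.

**Definition 4 (Progress).** A leg *makes progress* if $\Delta\Phi\ge\alpha\varepsilon n-O(1/\varepsilon)$ after any $n$ of its rounds, and $\Delta\Phi\ge\alpha\varepsilon n$ if it ends after $n$ rounds.

The initial configuration is ready. The DDR starts a *near leg* if $h<2h_0$, a *far leg* if $h>2h_1$, and a *middle leg* otherwise.

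**Lemma 9 (Near leg).** *If $0<h<2h_0$ and $|\ell|+\theta\le2-3\eta$, the DDR has a leg that makes progress and can end only in a ready configuration.*

*Proof.* The leg consists of resets and straight rounds. It begins with a reset, and stops when a reset or a straight round ends with $h\ge6h_0$.

A *reset* takes two rounds. Let $\Lambda$ be the tangent line at $p$ when it begins. The DDR tracks the evader's projection on $\Lambda$ in the first turn, and climbs with $\varphi=A\varepsilon$ in the second. We orient $\mathbf t$ in the direction of the climb.

Outside a reset, the DDR examines $\ell$ just after the evader's move. If $\ell>1$, it drives forward for the whole turn, and we call this a *straight round*. Otherwise the round becomes the first round of a reset. We show that the following holds after every reset and straight round.

**Invariant 1.** *The heading is $f=\mathbf t\cos\theta+\mathbf n\sin\theta$, with $\theta\ge(A-o(1))\varepsilon$ and $\cos\theta\ge1/4$. The evader is above the heading line. Moreover $h>0$, $\ell\ge-o(1)$, and*
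$$\ell\cos\theta+h\sin\theta\le2-\eta+o(1).\tag{5}$$

Consider a round of a reset that starts with lag at most $2-3\eta$. By Lemma 1, the evader stays above $\Lambda$. Its projection lies in $NQ$ by (4), and tracking would bring the DDR within $2-3\eta$ of that point. Since capture is impossible, the evader's height is at least $\sqrt\eta$. So (4) leaves room for the climb and its zig-zag, and the evader ends above the new heading line. This covers the first reset, which gives (5) because $2h_0A\varepsilon=2\eta$.

At the first DDR turn of a later reset, $|\ell|\le1+o(1)$ and $h>-1$. Since $|e-p|>2$, we have $h>1$. Tracking leaves a lag of at most $\theta+o(1)<3/2$. The preceding argument therefore applies to the second round, and the left side of (5) becomes at most $3/2+7\eta$.

In a straight round, Lemma 1 keeps the evader above the heading line. After its move, $\ell$ is thus at most $\cos\theta$ times its lead along $f$, and this lead is below $3$. So $\ell>1$ implies that $\cos\theta>1/3$ and that the lead exceeds one. The DDR drives toward the point of its heading line directly below the evader. That point is more than one unit away and lies in $NQ$ by (4). The lead, which is the left side of (5), stays positive and does not increase over the round. Along the line, $\theta$ changes at rate $\rho^3\cos\theta+O(\varepsilon^3)\sin\theta$, which is positive when $\theta$ is small. Hence Invariant 1 is preserved.

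Every reset and straight round increases $\Phi=U(p)$ by at least $wA\varepsilon/6-O(\varepsilon^3)\ge2\alpha\varepsilon$. When $h\ge6h_0$, Invariant 1 gives $\theta=O(\varepsilon)$ and $-o(1)\le\ell\le2-7\eta+o(1)$. The configuration is then ready. ∎

**Lemma 10 (Far leg).** *If $h>2h_1$ and $|\ell|\le3$, the DDR has a leg that makes progress and can end only in a ready configuration.*

*Proof.* Let $U_0$ be the initial value of $U(p)$. The *target* in round $i$ is the point nearest to $e$ on the level curve $U=U_0+2\alpha\varepsilon i$, together with the tangent heading. The leg ends when $e$ is within $h_1$ of the target. This takes at least $h_1/2$ rounds.

At distance $d$ outside a convex curve, the nearest-point map has derivative of norm $1/(1+\rho^3d)$. So the evader's move shifts the target by at most $1-\Omega(\varepsilon^{1/4})$. The nearest point depends smoothly on the level, so the change of level shifts it by a further $O(\varepsilon)$.

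Consecutive targets have normal separation $O(\varepsilon)$, and their headings differ by $O(\varepsilon^3)$. Using a zig-zag, the DDR can pass from one to the next in time
$$1-\Omega(\varepsilon^{1/4})+O(\sqrt\varepsilon).$$

The initial target is within $3$ of $p$. The DDR visits the targets in order, starting with a delay of $O(1)$, which vanishes after $O(\varepsilon^{-1/4})$ rounds. It stays within $O(1)$ of the current target, and hence in $NQ$ by (4).

After $n$ rounds, $\Delta\Phi\ge2\alpha\varepsilon n-O(1/\varepsilon)$. Since $\varepsilon h_1\gg1/\varepsilon$, the leg makes progress. It ends with $\ell=\theta=0$. ∎

The remaining range of $h$ is the one that determines the constant.

**Lemma 11 (Middle leg).** *From a ready configuration with $2h_0\le h\le2h_1$, the DDR has a leg that makes progress. If the leg ends, the configuration is ready or satisfies the hypothesis of Lemma 9 or Lemma 10.*

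*Proof.* The leg consists of a *chase*, possibly followed by an episode. We will have $h_0/2\le h\le4h_1$ throughout. So (4) keeps the DDR inside $NQ$, and freezing the frame for a bounded number of rounds changes $\ell$, $h$ and $\theta$ by $o(1)$.

Let $z_0$ be the initial value of $z$. Choose $\tau\in\eta\mathbb Z$ between $b(z_0)-4\eta$ and $b(z_0)-3\eta$. Put $\bar\nu=(\nu^*(\tau)-\eta)_+$, and take $\ell_0$ from Lemma 5. Only finitely many values of $\tau$ occur. Let $\ell^*$ be the point of $[-b(z)+2\eta,\,b(z)-2\eta]$ nearest to $\ell_0$. The chase tries to bring $\ell$ to $\ell^*$.

*1) Starting the chase.* The DDR tracks the evader's projection on the tangent line for two rounds, reserving the last $\eta/8$ units of time for a rotation. Reversing $\mathbf t$ and the sign of $\ell_0$ if necessary, we have $\ell\ge\ell^*$. The DDR tilts its heading upward from $\mathbf t$ by
$$\theta=\beta+u,\qquad\text{where }\beta=-\rho b'(z)\ge0,$$
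and initially $u=k\eta/4$. Readiness gives the following.

**Invariant 2.** *$u>0$ and $\ell^*-o(1)\le\ell\le b(z)-u/k$.*

In particular, $u\le4k$.

*2) A round of the chase.* Let the evader move by $X\mathbf t+Y\mathbf n$. The chase continues if $\ell+X>\ell^*+1$. In that case put
$$a=\rho^3h,\qquad u_e=Y-\beta,\qquad E=u^2+u_e^2+a,\qquad S=\tfrac12(u_e^2-u^2)+a .$$
We have $a=o(1)$, $a=\Omega(\varepsilon^2)$ and $E\le2$. The DDR drives forward for time $1-2kE$. It then rotates so that $\theta=\beta+u$ holds again, with
$$\Delta u=k(S-\zeta E).$$

During this turn the frame rotates by $\rho^3(1+O(k))$. Using $X\le1-Y^2/2$ and $\beta=O(\varepsilon)=O(\sqrt E)$, we find
$$
\begin{aligned}
\Delta\ell&\le\tfrac12(\theta^2-Y^2)-a+O(kE),\\
\Delta h&=u_e-u+O(k\sqrt E),\\
\Delta b(z)&=-\beta\Delta h+O\big(\varepsilon^2(\Delta h)^2+\varepsilon^3\big)=-\beta(u_e-u)+O(kE).
\end{aligned}\tag{6}
$$
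Hence $\Delta(b-\ell)\ge S-O(kE)\ge\Delta u/k$. The new value of $\ell$ is at least $\ell+X-1-o(1)$. So Invariant 2 is preserved. The required rotation is at most
$$|\Delta u|+|\Delta\beta|+O(\varepsilon^3)\le(1+\zeta)kE+O(\varepsilon E)\le2kE,$$
and therefore fits in the turn. Finally, $\Delta u\ge-ku^2$ always, and $\Delta u\ge0$ when $u^2\le a$. Thus $u=\Omega(\varepsilon)$ throughout.

*3) Progress of the chase.* Write $\nu=\nu(z)$ and define
$$\Psi=\Phi+\frac{w(1+\nu)}k\log u .$$
By (6) and Taylor's formula,
$$\Delta\Phi=w\big(\beta+(1+\nu)u-\nu u_e\big)+O(k\sqrt E).$$
The coefficient $w(1+\nu)$ changes by $O(\varepsilon\sqrt E)$. Since $|\log u|=O(\log(1/\varepsilon))$, this contributes $o(\sqrt E)$ to $\Delta\Psi$.

Suppose first that $\Delta u\le\zeta u$. Then $|\Delta u|\le\zeta u$, so $k^{-1}\Delta\log u\ge(S-3\zeta E)/u$. As $\sqrt E\le E/u$, we obtain
$$\Delta\Psi\ge w(\beta+G)-O(\zeta)\frac Eu,\qquad G=\frac{(1+\nu)(u^2+u_e^2+2a)-2\nu uu_e}{2u}.$$
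We have $G\ge E/(2u)$, because $\nu(u-u_e)^2\ge0$. Minimizing over $u_e$ and using $a=\rho^2z$ also gives
$$G\ge\frac{(1+2\nu)u}{2(1+\nu)}+\frac{(1+\nu)a}{u}\ge\rho\,\Gamma(z,\nu).$$
So $\beta+G\ge\rho\alpha_1$ by Lemma 6(a). For small $\zeta$, we conclude that
$$\Delta\Psi\ge(1-O(\zeta))\,w(\beta+G)+\zeta E/u\ge\alpha\varepsilon+\zeta\sqrt E.\tag{7}$$

If instead $\Delta u>\zeta u$, the logarithm contributes $\Omega(\zeta/k)$, while the other terms are $O(1)$. So the final bound in (7) holds in this case too.

*4) Ending the leg.* The leg is aborted if a chase round ends with $h<h_0$ or $h>3h_1$. Invariant 2 then gives the hypothesis of Lemma 9 or Lemma 10.

Otherwise the chase stops when $\ell+X\le\ell^*+1$. Then $|\ell+X-\ell^*|\le1+o(1)$. One turn of tracking on the tangent line makes the heading tangent and gives $|\ell-\ell^*|\le5k\le\eta/4$, in the frozen frame. This configuration is ready.

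If $|b(z)-b(z_0)|>\eta$ at the start of that round, the leg ends here. If not, then $b(z)-5\eta\le\tau\le b(z)-2\eta$. Hence $\ell^*=\ell_0$ and $\nu(z)\le\bar\nu$. The DDR plays the episode of Lemma 5 in the frozen frame. This raises $\Phi$ by at least $wM-o(1)$ and ends the leg in a ready configuration.

It remains to add up the gains. The chase starts with $u=k\eta/4$, and always $\log u<0$. So after $n$ rounds, before any episode, (7) gives
$$\Delta\Phi\ge\alpha\varepsilon n+\zeta\sum\sqrt E-B_k,$$
where $B_k$ is independent of $M$ and $N$.

If the leg ends without an episode, then $h$ has changed by $\Omega(1/\varepsilon)$ or $b(z)$ has changed by $\Omega(1)$. By (6), $\sum\sqrt E=\Omega(1/\varepsilon)$, which pays for $B_k$. If there is an episode, we pay for $B_k$ by choosing $M$ with $wM\ge B_k+1$. The length of an episode is bounded independently of $N$, so the leg makes progress. ∎

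### C. Capturing the evader

We now combine the three kinds of leg with the evasion strategy.

**Theorem 2.** *For every compact convex $Q\subset\mathbb R^2$ with nonempty interior,*
$$\lim_{N\to\infty}\frac{T(NQ)}{N^{4/3}}=\frac{\mathcal E(Q)}{\alpha^*},$$
*where $\alpha^*\in(2.28,11)$ is given by (1).*

*Proof.* Theorem 1 is the lower bound. For the upper bound, Lemmas 9–11 show that a new leg can start whenever one ends. After $n$ rounds of legs without capture,
$$U(p)\ge\Phi\ge\alpha\varepsilon n-O(1/\varepsilon).$$
In particular, $p$ stays in the domain of $U$. Since $p\in NQ$, we also have $U(p)\le(\mathcal E(Q)+\delta)N$. Including the opening rounds,
$$T(NQ)\le\frac{\mathcal E(Q)+\delta}{\alpha}N^{4/3}+O(N).$$
Let $\delta\to0$ and $\alpha\to\alpha^*$. ∎

**Corollary 1.**

1. *In a disk of radius $r$, the capture time is $(1+o(1))\,3r^{4/3}/(4\alpha^*)$. For large $r$, it lies between $0.068\,r^{4/3}$ and $0.33\,r^{4/3}$.*
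2. *If $Q_2$ is an area-preserving affine image of $Q_1$, then $T(NQ_2)/T(NQ_1)\to1$.*
3. *Among convex shapes of a given area, ellipses minimize the limit in Theorem 2.*

*Proof.* The first two claims follow from Section III-B. Under the flow, the area $\mathcal A$ decreases at rate $\oint\kappa^{1/3}ds$. The affine isoperimetric inequality [13] bounds this integral by $(8\pi^2\mathcal A)^{1/3}$. Integrating gives $\mathcal E(Q)\ge\frac34(\operatorname{area}(Q)/\pi)^{2/3}$, and ellipses attain this value. ∎

## VI. CONCLUSIONS AND FUTURE WORK

We have given strategies for both players that are optimal to leading order in every large convex environment of fixed shape. The quadratic bound of [1] can be lowered to $(1+o(1))N^{4/3}\mathcal E(Q)/\alpha^*$ and no further. The environment enters only through its affine extinction time, and the robot only through $\alpha^*$.

We have not found $\alpha^*$ in closed form. By (1), it is determined by the escort rates for $\tau<2$, so better estimates for that game would narrow our interval. Our error term also depends on $Q$, and we do not give a rate of convergence. Finally, the capture strategy uses abrupt changes of wheel speed. It would be interesting to know whether the same flow governs a robot with bounded acceleration.
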